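# How degenerate must a reformulation of a matrix cone programming problem be under Jacobian uniqueness conditions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems constrained by the epigraph of the Ky Fan $k$-norm on $\Re^{m\times n}$, $2\le m\le n$, and their affine reformulations over products of symmetric, exponential and power cones. The reformulation may have any size, provided that it has Lagrange multipliers. We prove that, for an open set of problems satisfying the Jacobian uniqueness conditions, its Karush-Kuhn-Tucker (KKT) points form a set of dimension greater than $(m-2)(n-2)/4$. The order $mn$ is optimal for every $k$. For the spectral and nuclear norms the dimension is at least $(m-1)(n-1)/2$, and the constant $1/2$ is optimal as $m$ and $n/m$ tend to infinity. In these bounds the solution lies at the vertex or in the interior of the cone. For $2\le k\le m-2$, the bound $(m-k-1)(n-k-1)/2$ holds at nonzero boundary points with nonzero multipliers.

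**Key words.** Jacobian uniqueness conditions; KKT system; Ky Fan $k$-norm; semidefinite representation; degeneracy.

**AMS Subject Classifications.** 90C31, 90C22, 52A20, 49K40

## 1 Introduction

Let $\mathcal X$ and $Y$ be Euclidean spaces, let $K\subset Y$ be a closed convex cone, and let $f:\mathcal X\to\Re$ and $G:\mathcal X\to Y$ be of class $\mathcal C^2$. We are concerned with the problem

$$(\mathrm P):\quad \min_{x\in\mathcal X}\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{1.1}$$

whose KKT points are the solutions $(x,\lambda)$ of

$$\nabla f(x)+DG(x)^*\lambda=0,\qquad \lambda\in N_K(G(x)). \tag{1.2}$$

The Jacobian uniqueness conditions consist of (1.2), constraint nondegeneracy, strict complementarity and the second order sufficient condition.

For nonlinear programming, Robinson [13] proved that these conditions survive small perturbations and make the KKT point locally unique. Yin and Zhang [22] extended this to $\mathcal C^2$-cone reducible sets, under a differentiability assumption on the metric projection. The central step is that the Jacobian of the KKT system is nonsingular [22, Lemma 2.4]. They verified the assumption for five cones: those of nonlinear, semidefinite and second order cone programming, and the epigraphs of the spectral and nuclear norms.

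The last two are the cases $k=1$ and $k=m$ of

$$K_{(k)}:=\{(t,X)\in\Re\times\Re^{m\times n}:\ \|X\|_{(k)}\le t\}, \tag{1.3}$$

where $\|X\|_{(k)}$ is the sum of the $k$ largest singular values. These cones can be handled directly [4, 5], but it is common to rewrite them first. One chooses linear maps $\mathcal A,\mathcal B$, a vector $c$ and a cone $C$ accepted by a solver, and passes to

$$(\widehat{\mathrm P}):\quad \min_{x,w}\ f(x)\quad\text{s.t.}\quad \mathcal AG(x)+\mathcal Bw+c\in C. \tag{1.4}$$

Newton methods and implicit differentiation of the solution [2] then work with the Jacobian of $(\widehat{\mathrm P})$.

For particular reformulations, the effect on the solutions has been studied. Sim and Zhao [17] and Sampourmahani, Mohammadisiahroudi and Terlaky [15] related second order cone programs to their semidefinite counterparts, where one solution may correspond to many. Raghunathan and Knyazev [12] showed that the clique decomposition of a semidefinite program can be degenerate and have nonunique multipliers.

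For arbitrary reformulations, the factorization method of Yannakakis [21] and Gouveia, Parrilo and Thomas [10] yields bounds on size and obstructions to existence; see [8, 9, 16]. Closest in spirit to our question, Kaibel and Walter [11] proved that nondegenerate linear extensions of some polytopes must be very large. These works do not bound the amount of degeneracy that remains when the size is unrestricted.

We ask how much of the conclusion of [22] for the matrix norm cones can be carried over to $(\widehat{\mathrm P})$ by the best choice of reformulation. Let $p$ and $q$ be the largest dimensions of the sets of auxiliary variables and of multipliers that lie over one KKT point of (P). Suppose that $C$ is a product of subspaces and of symmetric, exponential and power cones, and that multipliers exist. For the spectral and nuclear norms with $2\le m\le n$, we prove

$$p+q\ \ge\ (m-1)(n-1). \tag{1.5}$$

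When $m$ divides $n$, a semidefinite reformulation achieves $p+q<(m+1)n$. In particular, for square matrices the usual linear matrix inequality for the spectral norm asymptotically minimizes $p+q$. For every $k$, the least possible worst case dimension of the KKT set has order $mn$, which is the order of the dimension of $K_{(k)}$ itself.

Section 2 describes the KKT points of $(\widehat{\mathrm P})$ and proves a dimension inequality under one assumption on $C$. Section 3 derives the lower bounds. Section 4 verifies the assumption for the usual cones and gives matching constructions. Section 5 concludes.

## 2 Reformulations of problem (P)

We write $C^\circ$ for the polar of a cone $C$ and $\Pi_S$ for the metric projection onto $S$. The *direction space* of a set is the linear subspace parallel to its affine hull. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. A *partial isometry of rank $j$* is a matrix $J=\sum_{i=1}^j u_iv_i^T$ with orthonormal $u_i$ and orthonormal $v_i$. For such a matrix we put

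$$H(J):=\{X:\ X^Tu_i=0,\ Xv_i=0,\ i=1,\dots,j\}.$$

**Definition 2.1** *Let $W,Z$ be Euclidean spaces, $\mathcal A:Y\to Z$ and $\mathcal B:W\to Z$ linear maps, $c\in Z$, and $C\subset Z$ a closed convex cone. Put*

$$\begin{aligned}\mathcal W(y)&:=\{w\in W:\ \mathcal Ay+\mathcal Bw+c\in C\},\\ \mathcal M(\lambda)&:=\{\mu\in C^\circ:\ \mathcal A^*\mu=\lambda,\ \mathcal B^*\mu=0,\ \langle\mu,c\rangle=0\}.\end{aligned}$$

*These data are a representation of $K$ over $C$ if $K=\{y:\mathcal W(y)\ne\emptyset\}$ and $\mathcal M(\lambda)\neq\emptyset$ for every $\lambda\in K^\circ$.*

The second requirement holds whenever $\mathcal Ay+\mathcal Bw+c\in\operatorname{ri}C$ for some $(y,w)$, by [14, Theorem 23.9] applied at a point of $\{0\}\times\mathcal W(0)$. By the next lemma, it only says that the reformulation never loses a KKT point.

**Lemma 2.1** *A triple $(x,w,\mu)$ is a KKT point of $(\widehat{\mathrm P})$ if and only if, with $\lambda=\mathcal A^*\mu$, the pair $(x,\lambda)$ is a KKT point of* (P) *and $(w,\mu)\in\mathcal W(G(x))\times\mathcal M(\lambda)$.*

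**Proof.** With $z=\mathcal AG(x)+\mathcal Bw+c$, the KKT system of $(\widehat{\mathrm P})$ is

$$\nabla f(x)+DG(x)^*\lambda=0,\quad \mathcal B^*\mu=0,\quad z\in C,\quad \mu\in C^\circ,\quad\langle\mu,z\rangle=0.$$

If it holds, then $\langle\lambda,y\rangle+\langle\mu,c\rangle\le0$ for all $y\in K$, with equality at $G(x)$. Hence $\lambda\in N_K(G(x))$. Since $K$ is a cone, $\langle\lambda,G(x)\rangle=0$, and so $\langle\mu,c\rangle=0$. The converse follows by substitution. □

Thus the KKT points over $(x,\lambda)$ form a convex set of dimension $d(G(x),\lambda)$, where

$$d(y,\lambda):=\dim\mathcal W(y)+\dim\mathcal M(\lambda).$$

Any mapping whose zeros are the KKT points of $(\widehat{\mathrm P})$, such as the natural mapping used in [22], vanishes on this set. At every point of the set where its Jacobian exists, the kernel of that Jacobian has dimension at least $d(G(x),\lambda)$.

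**Definition 2.2** *The primal, dual and KKT degeneracies of a representation are*

$$p:=\max_{y\in K}\dim\mathcal W(y),\qquad q:=\max_{\lambda\in K^\circ}\dim\mathcal M(\lambda),\qquad \nu:=\max_{y\in K,\ \lambda\in N_K(y)}d(y,\lambda).$$

Clearly $\max\{p,q\}\le\nu\le p+q$.

**Lemma 2.2** *Let $S$ be a nonempty convex subset of a product of two Euclidean spaces, let $S_1$ be its projection onto the first, and let $E$ be its direction space. Every fiber $\{z:(x,z)\in S\}$ has dimension at most*

$$\dim\{z:(0,z)\in E\}=\dim S-\dim S_1,$$

*with equality when $x\in\operatorname{ri}S_1$.*

**Proof.** The inequality is clear. If $x\in\operatorname{ri}S_1$, then $(x,z)\in\operatorname{ri}S$ for some $z$ [14, Theorem 6.6], and all directions in $E$ are feasible there. □

We impose the following assumption, which is verified for specific cones in Section 4. Here *definable* means definable, with real parameters, in the real exponential field. This structure is o-minimal [19] and contains all semialgebraic sets. We use three facts from [6, Chapters 4, 6 and 7]:

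- A definable family of nonempty sets has a definable selection.
- A definable map on a semialgebraic smooth manifold is $\mathcal C^1$ on a dense open subset.
- The dimension of the members of a definable family is a definable function of the parameter.

**Assumption 2.1** *The cone $C$ is definable. Moreover, any two exposed faces $F,F'$ of $C$, and any two exposed faces $F,F'$ of $C^\circ$, satisfy*

$$\operatorname{span}F\cap\operatorname{span}F'=\operatorname{span}(F\cap F'). \tag{2.6}$$

For $\mu\in C^\circ$ let $Z(\mu):=\operatorname{span}(C\cap\mu^\perp)$. Since $C\cap(\mu+\mu')^\perp=C\cap\mu^\perp\cap\mu'^\perp$, condition (2.6) gives

$$Z(\mu)\cap Z(\mu')=Z(\mu+\mu')\qquad\forall\,\mu,\mu'\in C^\circ. \tag{2.7}$$

All our lower bounds follow from the next lemma.

**Lemma 2.3** *Let $C$ satisfy Assumption 2.1 and let $1\le\ell<a\le b$ be integers. Let $\mathcal P\subset\Re^{a\times b}\times C$, and let $\mathcal D\subset\Re^{a\times b}\times C^\circ$ be definable. Suppose that*

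*(i) $\langle\mu,z\rangle=\langle\Lambda,X\rangle-1$ for all $(X,z)\in\mathcal P$ and $(\Lambda,\mu)\in\mathcal D$;*

*(ii) for all unit vectors $u\in\Re^a$ and $v\in\Re^b$ there is $\mu$ with $(uv^T,\mu)\in\mathcal D$;*

*(iii) for every partial isometry $J$ of rank between $1$ and $\ell$ and every sufficiently small $X\in H(J)$, there is $z$ with $(J+X,z)\in\mathcal P$.*

*Let $E$ and $E'$ be the direction spaces of $\mathcal P$ and $\mathcal D$, and put $P=\{z:(0,z)\in E\}$ and $Q=\{\mu:(0,\mu)\in E'\}$. Then*

$$\dim P+\dim Q\ \ge\ \ell\,(a+b-\ell-2). \tag{2.8}$$

**Proof.** Taking differences in (i), and then linear combinations, gives

$$\langle\mu,z\rangle=\langle\Lambda,X\rangle\qquad\forall\,(X,z)\in E,\ (\Lambda,\mu)\in\operatorname{span}\mathcal D. \tag{2.9}$$

By (ii), there are definable maps $\mu^+,\mu^-$ on the pairs $s=(u,v)$ of unit vectors such that $(\pm uv^T,\mu^\pm(s))\in\mathcal D$. Put $r=\mu^++\mu^-$. Then $r(s)-r(s')\in Q$ for all $s,s'$, so every derivative of $r$ takes its values in $Q$.

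*Step 1: choice of orthonormal frames.* We choose pairs $s_j=(u_j,v_j)$ successively, and write

$$Z_j:=Z\big(r(s_1)+\dots+r(s_j)\big),\qquad Z_0:=\operatorname{span}C.$$

Let $j\le\ell$ and suppose that $s_1,\dots,s_{j-1}$ have been chosen. The set

$$\Sigma_j:=\{(u,v):\ \|u\|=\|v\|=1,\ u\perp u_i,\ v\perp v_i\ \text{ for } i<j\}$$

is a product of spheres, of dimension $a+b-2j$. The restrictions of $\mu^\pm$ to $\Sigma_j$ are $\mathcal C^1$ on a nonempty relatively open set $O_j$. On $O_j$ define $\rho_j:=\Pi_{Z_{j-1}}\circ r$. Choose $s_j\in O_j$ at which the rank of $D\rho_j$ is largest, and call this rank $\delta_j$.

The rank is constant near $s_j$. By the constant rank theorem, the level set

$$\Phi_j:=\{s\in O_j:\ \rho_j(s)=\rho_j(s_j)\}$$

contains a $\mathcal C^1$ manifold of dimension $a+b-2j-\delta_j$. After $\ell$ steps, choose any $(u_{\ell+1},v_{\ell+1})\in\Sigma_{\ell+1}$, which is possible because $\ell<a\le b$.

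We claim that, for $j\le\ell$, $s\in\Phi_j$ and $\xi$ tangent to $\Sigma_j$ at $s$,

$$\mu^\pm(s)\perp Z_j,\qquad D\mu^\pm(s)\xi\perp Z_j. \tag{2.10}$$

Let $z\in C$ be orthogonal to $r(s_1)+\dots+r(s_j)$. Then $z$ is orthogonal to each $r(s_i)$, $i\le j$, and $z\in Z_{j-1}$. Therefore

$$\langle r(s),z\rangle=\langle\rho_j(s),z\rangle=\langle\rho_j(s_j),z\rangle=\langle r(s_j),z\rangle=0.$$

The two functions $\langle\mu^\pm(\cdot),z\rangle$ are nonpositive and their sum vanishes at $s$. Both are thus maximized at $s$ with value zero, and their derivatives vanish there. Such vectors $z$ span $Z_j$, which proves (2.10).

*Step 2: a bound for $Q$.* Since $Z_j\subset Z_{j-1}$, the projection $\Pi_{Z_j}$ maps $\Pi_{Z_{j-1}}Q$ onto $\Pi_{Z_j}Q$. The range of $D\rho_j(s_j)$ is a $\delta_j$-dimensional subspace of $\Pi_{Z_{j-1}}Q$, and by (2.10) it is mapped to zero. Summing over $j$, we get

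$$\dim Q\ \ge\ \delta_1+\dots+\delta_\ell. \tag{2.11}$$

*Step 3: matrices obtained from the level sets.* Put $J_j=\sum_{i\le j}u_iv_i^T$ and $H_j=H(J_j)$ for $j\le\ell+1$. For $j\le\ell$, let $A_j$ be the span of the orthogonal projections onto $\{u_1,\dots,u_j\}^\perp$ of the vectors $u$ with $(u,v)\in\Phi_j$. Define $B_j\subset\{v_1,\dots,v_j\}^\perp$ in the same way from the vectors $v$.

The set $\Phi_j$ lies in the product of the unit spheres of $\Re u_j\oplus A_j$ and $\Re v_j\oplus B_j$. Hence $\dim A_j+\dim B_j\ge a+b-2j-\delta_j$. Define

$$T_j:=\{u_{j+1}\beta^T+\alpha v_{j+1}^T:\ \alpha\in A_j,\ \beta\in B_j\}.$$

The two subspaces being added can meet only in the line through $u_{j+1}v_{j+1}^T$. Thus

$$\dim T_j\ge a+b-2j-1-\delta_j,\qquad T_j\subset H_j,\qquad T_j\perp H_{j+1}. \tag{2.12}$$

We shall need the following property:

$$\text{for each }X\in T_j\text{ there is }(\Lambda,\mu)\in\operatorname{span}\mathcal D\text{ with }\mu\perp Z_j\text{ and }\Pi_{H_j}\Lambda=X. \tag{2.13}$$

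To prove it, take $s=(u,v)\in\Phi_j$ and a vector $\xi=(\dot u,\dot v)$ tangent to $\Sigma_j$ at $s$. The pairs

$$(uv^T,\mu^+(s))\qquad\text{and}\qquad(\dot uv^T+u\dot v^T,\ D\mu^+(s)\xi)$$

belong to $\operatorname{span}\mathcal D$, and their second components are orthogonal to $Z_j$ by (2.10). The vector $u_{j+1}$ is a multiple of $u$ plus an admissible $\dot u$, and likewise for $v_{j+1}$. So linear combinations of these pairs produce the first components $u_{j+1}v^T$ and $uv_{j+1}^T$. As $s$ ranges over $\Phi_j$, the projections of these matrices onto $H_j$ span $T_j$. This proves (2.13).

*Step 4: a bound for $P$.* Put $Z_j^\pm:=Z(\mu^\pm(s_1)+\dots+\mu^\pm(s_j))$. These subspaces decrease with $j$, and $Z_j^+\cap Z_j^-=Z_j$ by (2.7).

If $X\in H_j$ and $(\pm J_j+X,z)\in\mathcal P$, then (i) gives $\langle\mu^\pm(s_i),z\rangle=0$ for $i\le j$, so $z\in Z_j^\pm$. By (iii), such points exist for $X=0$ and for all $X$ in a sufficiently small basis of $H_j$. Taking differences, we obtain linear maps

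$$z_j^\pm:H_j\to Z_j^\pm\qquad\text{with}\qquad(X,z_j^\pm(X))\in E\quad\forall X\in H_j.$$

Consider the linear map

$$T_1\times\dots\times T_\ell\to P,\qquad(X_1,\dots,X_\ell)\mapsto\sum_{j=1}^\ell\big(z_j^+(X_j)-z_j^-(X_j)\big).$$

Suppose that a nonzero tuple is mapped to zero, and let $i$ be the first index with $X_i\ne0$. Then

$$z:=\sum_{j\ge i}z_j^+(X_j)=\sum_{j\ge i}z_j^-(X_j)\ \in\ Z_i^+\cap Z_i^-=Z_i,$$

and $(X,z)\in E$ for $X:=\sum_{j\ge i}X_j\in H_i$. Choose $(\Lambda,\mu)$ for $X_i$ as in (2.13). By (2.9) and (2.12),

$$0=\langle\mu,z\rangle=\langle\Lambda,X\rangle=\langle X_i,X\rangle=\langle X_i,X_i\rangle,$$

a contradiction. The map is therefore injective, and

$$\dim P\ \ge\ \sum_{j=1}^\ell(a+b-2j-1-\delta_j).$$

Adding (2.11) gives (2.8). □

**Remark 2.1** *Condition (i) is a cone factorization of a slack operator in the sense of [10, 21]. Steps 1 and 3 are modelled on Terracini's lemma and contact loci in the theory of secant varieties [23]. The first-index argument of Step 4 is the one used to bound the rank of completions of block triangular matrices [20].*

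## 3 Degeneracy analysis of the reformulated problem

From now on $2\le m\le n$, $1\le k\le m$ and $K=K_{(k)}$. This cone is $\mathcal C^2$-cone reducible [4]. The unit ball of the dual norm of $\|\cdot\|_{(k)}$ is

$$\mathbb B_k:=\{\Lambda:\ \|\Lambda\|_2\le1,\ \|\Lambda\|_*\le k\},$$

so $K^\circ=\{\tau(-1,\Lambda):\tau\ge0,\ \Lambda\in\mathbb B_k\}$. As test problems we use

$$(\mathrm P_\zeta):\quad\min_{y\in Y}\ \tfrac12\|y-\zeta\|^2\quad\text{s.t.}\quad y\in K. \tag{3.14}$$

The only KKT point of $(\mathrm P_\zeta)$ is $y=\Pi_K(\zeta)$, $\lambda=\zeta-y$. Constraint nondegeneracy holds because $G$ is the identity. The second order sufficient condition holds because the Hessian is the identity and the curvature term of a convex set contributes nonnegatively [3]. Hence $(\mathrm P_\zeta)$ satisfies the Jacobian uniqueness conditions exactly when $\lambda\in\operatorname{ri}N_K(y)$.

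Define

$$\gamma_k:=\begin{cases}(m-1)(n-1),&k\in\{1,m\},\\ \max\{(m-k-1)(n-k-1),\ (k-1)(m+n-k-1)\},&1<k<m.\end{cases}$$

The two entries of the maximum add up to $(m-2)(n-2)+2k-2$. Thus $\gamma_k>(m-2)(n-2)/2$ for every $k$.

**Theorem 3.1** *Every representation of $K_{(k)}$ over a cone satisfying Assumption 2.1 has*

$$p+q\ \ge\ \gamma_k.$$

*Moreover, there is $\Omega\in\{\operatorname{int}K,\ \operatorname{int}K^\circ\}$ such that, for all $\zeta\in\Omega$, problem $(\mathrm P_\zeta)$ satisfies the Jacobian uniqueness conditions and the KKT set of its reformulation has dimension at least $\gamma_k/2$.*

**Proof.** Let $2\le a\le b$. Suppose that $y(\cdot)$ is an affine map from the spectral norm unit ball of $\Re^{a\times b}$ into $K$, that $\lambda(\cdot)$ is an affine map from the nuclear norm unit ball into $K^\circ$, and that $\langle\lambda(\Lambda),y(X)\rangle=\langle\Lambda,X\rangle-1$. The convex definable sets

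$$\begin{aligned}\mathcal P&=\{(X,\mathcal Ay(X)+\mathcal Bw+c):\ \|X\|_2\le1,\ w\in\mathcal W(y(X))\},\\ \mathcal D&=\{(\Lambda,\mu):\ \|\Lambda\|_*\le1,\ \mu\in\mathcal M(\lambda(\Lambda))\}\end{aligned}$$

satisfy the hypotheses of Lemma 2.3 with $\ell=a-1$. By Lemma 2.2, $\dim P$ and $\dim Q$ are the dimensions of their fibers over $0$. The first fiber is an affine image of $\mathcal W(y(0))$, and the second is $\mathcal M(\lambda(0))$. Hence

$$\dim\mathcal W(y(0))+\dim\mathcal M(\lambda(0))\ \ge\ (a-1)(b-1). \tag{3.15}$$

For $k=1$, take $(a,b)=(m,n)$, $y(X)=(1,X)$ and $\lambda(\Lambda)=(-1,\Lambda)$. This gives $p+q\ge(m-1)(n-1)$.

For $1\le k\le m-2$, take $(a,b)=(m-k,n-k)$, any orthogonal matrices $U,V$, and

$$y(X)=\big(k,\ U\operatorname{diag}(I_k,X)V^T\big),\qquad\lambda(\Lambda)=\big(-1,\ U\operatorname{diag}(I_{k-1},0,\Lambda)V^T\big),$$

where the middle zero is a $1\times1$ block. Writing $J_j(U,V)=U\operatorname{diag}(I_j,0)V^T\in\Re^{m\times n}$, we obtain

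$$\dim\mathcal W\big(k,J_k(U,V)\big)+\dim\mathcal M\big(-1,J_{k-1}(U,V)\big)\ \ge\ (m-k-1)(n-k-1). \tag{3.16}$$

So $p+q\ge(m-k-1)(n-k-1)$. This inequality is trivial for $k=m-1$.

For $2\le k\le m$, apply Lemma 2.3 to the cone $C^\circ$, with $(a,b)=(m,n)$, $\ell=k-1$ and

$$\begin{aligned}\mathcal P&=\{(X,\mu):\ X\in\mathbb B_k,\ \mu\in\mathcal M(-1,X)\},\\ \mathcal D&=\{(\Lambda,\mathcal A(1,\Lambda)+\mathcal Bw+c):\ \|\Lambda\|_*\le1,\ w\in\mathcal W(1,\Lambda)\}.\end{aligned}$$

Conditions (i) and (ii) are immediate. Condition (iii) holds because, for $J$ of rank $j\le k-1$ and small $X\in H(J)$, we have $\|J+X\|_2=1$ and $\|J+X\|_*=j+\|X\|_*\le k$. Using Lemma 2.2 as before, we get $p+q\ge(k-1)(m+n-k-1)$. For $k=m$ this is $(m-1)(n-1)$. Thus $p+q\ge\gamma_k$ in all cases.

If $\zeta\in\operatorname{int}K$, the KKT point of $(\mathrm P_\zeta)$ is $(\zeta,0)$, and $\dim\mathcal W(\zeta)=p$ by Lemma 2.2. If $\zeta\in\operatorname{int}K^\circ$, it is $(0,\zeta)$, and $\dim\mathcal M(\zeta)=q$. Strict complementarity holds in both cases. Since $\max\{p,q\}\ge\gamma_k/2$, Lemma 2.1 completes the proof. □

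One might hope to confine the degeneracy to inactive constraints and to the vertex. For $2\le k\le m-2$ this is impossible.

**Theorem 3.2** *Let $1\le k\le m-2$, and consider a representation of $K_{(k)}$ over a cone satisfying Assumption 2.1. There is a nonempty open set $\Omega\subset Y$ such that, for every $\zeta\in\Omega$:*

*(i) $(\mathrm P_\zeta)$ satisfies the Jacobian uniqueness conditions;*

*(ii) its multiplier is nonzero, and its solution is nonzero if $k\ge2$;*

*(iii) the KKT set of its reformulation has dimension at least $h:=(m-k-1)(n-k-1)/2$.*

**Proof.** Let $\mathcal J_j$ be the set of $m\times n$ partial isometries of rank $j$, with $\mathcal J_0=\{0\}$. For each $(U,V)$, one of the two terms in (3.16) is at least $h$. The product of the two orthogonal groups is thus covered by two definable sets, and one of them has nonempty interior. The maps $(U,V)\mapsto J_j(U,V)$ are open onto $\mathcal J_j$, being orbit maps of a compact group. So one of the two cases below occurs.

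Write $\zeta=(\eta,\Gamma)$, and let $\Gamma=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_m$. The matrix $J_j(\Gamma):=\sum_{i\le j}u_iv_i^T$ is well defined and continuous where $\sigma_j>\sigma_{j+1}$. We put $\sigma_0=+\infty$ and $\|\Gamma\|_{(0)}=0$. The normal cones below are given by the formula for the subdifferential of the Ky Fan norm [18].

*Case 1: $\dim\mathcal W(k,J)\ge h$ for all $J$ in a nonempty open subset $\mathcal O$ of $\mathcal J_k$.* Put $\tau=(\|\Gamma\|_{(k)}-\eta)/(k+1)$. The conditions

$$0<\tau<\sigma_k-\sigma_{k+1},\qquad J:=J_k(\Gamma)\in\mathcal O$$

define a nonempty open set $\Omega$. For $\zeta\in\Omega$ let

$$y=(\eta+\tau,\ \Gamma-\tau J),\qquad\lambda=\tau(-1,J).$$

Then $y+\lambda=\zeta$ and $\|\Gamma-\tau J\|_{(k)}=\eta+\tau$. The $k$th singular value of $\Gamma-\tau J$ exceeds the next one, so $N_K(y)$ is the ray through $\lambda$. This proves (i) and (ii).

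For small $\varepsilon>0$, the point $y'=(y-\varepsilon(k,J))/(1-\varepsilon)$ lies in $K$. Hence $\mathcal W(y)\supset\varepsilon\mathcal W(k,J)+(1-\varepsilon)\mathcal W(y')$, which gives (iii).

*Case 2: $\dim\mathcal M(-1,J)\ge h$ for all $J$ in a nonempty open subset $\mathcal O$ of $\mathcal J_{k-1}$.* Put $\tau=(\|\Gamma\|_{(k-1)}-\eta)/k$. The conditions

$$\sigma_k+\dots+\sigma_m<\tau<\sigma_{k-1},\qquad J:=J_{k-1}(\Gamma)\in\mathcal O$$

define a nonempty open set $\Omega$. For $\zeta\in\Omega$ let $\Gamma'=\sum_{i\ge k}\sigma_iu_iv_i^T$ and

$$y=(\eta+\tau,\ \Gamma-\Gamma'-\tau J),\qquad\lambda=(-\tau,\ \tau J+\Gamma').$$

Again $y+\lambda=\zeta$. The matrix part of $y$ has rank $k-1$ and Ky Fan $k$-norm $\eta+\tau$. Therefore

$$N_K(y)=\{(-\theta,\theta J+N):\ N\in H(J),\ \|N\|_*\le\theta\}.$$

Since $\|\Gamma'\|_*<\tau$, we have $\lambda\in\operatorname{ri}N_K(y)$. This proves (i) and (ii).

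For small $\varepsilon>0$, the point $\lambda'=\lambda-\varepsilon(-1,J)$ lies in $K^\circ$. Hence $\mathcal M(\lambda)\supset\varepsilon\mathcal M(-1,J)+\mathcal M(\lambda')$, which gives (iii). □

**Remark 3.1** *By Lemma 2.1, the dimension bounds in both theorems apply to every problem* (P) *that has a KKT point with $G(x)+\lambda\in\Omega$. Suppose that $k\in\{1,m\}$ and that this point satisfies the Jacobian uniqueness conditions. By [22, Theorem 3.1], it moves continuously and keeps these conditions under the perturbations considered there. Since $\Omega$ is open, no sufficiently small perturbation of that kind removes the degeneracy of $(\widehat{\mathrm P})$.*

## 4 About specific cones and representations

We call a cone *standard* if it is linearly isomorphic to a finite product of linear subspaces, symmetric cones, exponential cones and three-dimensional power cones. Symmetric cones include orthants, second order cones, and real and complex positive semidefinite cones.

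**Proposition 4.1** *Every standard cone satisfies Assumption 2.1.*

**Proof.** Standard cones are definable. Their polars are standard, since each factor other than a subspace is linearly isomorphic to its polar. Condition (2.6) is preserved by linear isomorphisms and by products, and is trivial for a subspace. It remains to check the other factors.

Let $C$ be the cone of squares of a Euclidean Jordan algebra. For $x\in C$, let $L_x$ denote multiplication by $x$. By the Peirce decomposition [7, Chapter IV], $L_x$ is self-adjoint and positive semidefinite. Its kernel is the Peirce $0$-space of the support idempotent of $x$, which equals $\operatorname{span}(C\cap x^\perp)$. Thus (2.6) is the identity $\ker L_x\cap\ker L_{x'}=\ker(L_x+L_{x'})$.

The power cone $\{x_1,x_2\ge0,\ x_1^\alpha x_2^{1-\alpha}\ge|x_3|\}$, $0<\alpha<1$, has no two-dimensional face. The exponential cone $\operatorname{cl}\{x_2>0,\ x_2e^{x_1/x_2}\le x_3\}$ has exactly one, in the plane $x_2=0$. In either cone, (2.6) is trivial for nested faces. If $F$ and $F'$ are not nested, then one of them, say $F$, is a ray. Since $C\cap\operatorname{span}F'=F'$, the two spans meet only at the origin. □

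We now show that the bounds of Theorem 3.1 are nearly attained. A representation is *semidefinite* if $C$ is, up to the signs of its factors, a product of real positive semidefinite cones and zero cones.

**The spectral norm.** We use the clique decomposition [1] of the usual linear matrix inequality. Let $s=\lceil n/m\rceil$ and split $X=[X_1\ \cdots\ X_s]$ into blocks with $n_i\le m$ columns. The auxiliary variables are symmetric $m\times m$ matrices $S_1,\dots,S_{s-1}$. Put $S_s=tI_m-\sum_{i<s}S_i$ and impose

$$\begin{bmatrix}S_i&X_i\\X_i^T&tI_{n_i}\end{bmatrix}\succeq0,\qquad i=1,\dots,s. \tag{4.17}$$

For $m=n$ this is the usual inequality itself.

**Proposition 4.2** *System (4.17) is a representation of $K_{(1)}$ with $c=0$ and*

$$p\le\tfrac12(s-1)m(m+1),\qquad q\le\tfrac12(m+1)(m+n)-1,\qquad\nu=\max\{p,q\}.$$

**Proof.** The system forces $t\ge0$. For $t>0$ it says that $S_i\succeq X_iX_i^T/t$ for all $i$, which is solvable exactly when $XX^T\preceq t^2I$. For $t=0$ it forces $X=0$ and all $S_i=0$. It is strictly feasible at $t=1$, $X=0$, $S_i=I/s$, so it is a representation. The bound on $p$ is the number of auxiliary variables.

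Write the blocks of $-\mu$ as $\begin{bmatrix}R&N_i\\N_i^T&R_i\end{bmatrix}$. The upper left block does not depend on $i$, because $\mathcal B^*\mu=0$. Then

$$\mathcal A^*\mu=-\Big(\operatorname{Tr}R+\sum_i\operatorname{Tr}R_i,\ \ 2[N_1\ \cdots\ N_s]\Big).$$

So $\lambda$ determines the $N_i$ and imposes one equation on the symmetric matrices $R,R_1,\dots,R_s$. Since $n_i\le m$ and $\sum_in_i=n$, the bound on $q$ follows.

At a KKT point with $t>0$, complementarity gives $RS_i+N_iX_i^T=0$ and $N_i^TX_i+tR_i=0$. Summing the first equations yields $tR=-\sum_iN_iX_i^T$. Hence the multiplier is unique. At $t=0$ the auxiliary variables are unique. Therefore $\nu=\max\{p,q\}$. □

**The nuclear norm.** Since $K_{(m)}=-K_{(1)}^\circ$, this case follows by polarity.

**Proposition 4.3** *A semidefinite representation of a closed convex cone $K$ with $c=0$ and degeneracies $(p,q,\nu)$ yields one of $K^\circ$ with $c=0$ and degeneracies $(q,p,\nu)$.*

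**Proof.** Use $\mu\in Z$ as the auxiliary variable and impose

$$(\mu,\ \lambda-\mathcal A^*\mu,\ -\mathcal B^*\mu)\in C^\circ\times\{0\}\times\{0\}.$$

The set of auxiliary variables over $\lambda$ is $\mathcal M(\lambda)$, which is nonempty exactly for $\lambda\in K^\circ$. The multipliers over $y\in K$ are the triples $(\mathcal Ay+\mathcal Bw,y,w)$ with $w\in\mathcal W(y)$. Finally, $y\in N_{K^\circ}(\lambda)$ if and only if $\lambda\in N_K(y)$. □

**The Ky Fan $k$-norm.** We combine the two preceding representations.

**Proposition 4.4** *For every $k$, the cone $K_{(k)}$ has a semidefinite representation with $p+q\le4(m+1)n$.*

**Proof.** We have $K_{(k)}^\circ=K'\cap K''$, where

$$K'=\{(-\tau,\Lambda):\|\Lambda\|_2\le\tau\},\qquad K''=\{(-\tau,\Lambda):\|\Lambda\|_*\le k\tau\}.$$

These cones are linearly isomorphic to $K_{(1)}$ and $K_{(m)}$. By Propositions 4.2 and 4.3, they have semidefinite representations whose sums $p'+q'$ and $p''+q''$ are at most $\frac12(m+1)(m+2n)-1$.

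Impose both systems, with separate auxiliary variables. The two cones have a common interior point, so $(K'\cap K'')^\circ=K'^\circ+K''^\circ$ and multipliers exist. The primal degeneracy is at most $p'+p''$. A multiplier is specified by a splitting of the normal vector into two summands, together with a multiplier for each. By Lemma 2.2, the dual degeneracy is at most $q'+q''+mn+1$.

The sum of the two is at most $(m+1)(m+2n)+mn\le4(m+1)n$. Now apply Proposition 4.3. □

Theorem 3.1 and Propositions 4.1–4.4 together give the following.

**Corollary 4.1** *Let $2\le m\le n$, and take all minima over the representations of $K_{(k)}$ over standard cones of arbitrary size.*

*(i) For $1\le k\le m$,*
$$\tfrac14(m-2)(n-2)<\min\nu\le4(m+1)n.$$

*(ii) For $k\in\{1,m\}$,*
$$\tfrac12(m-1)(n-1)\le\min\nu\le\tfrac12(m+1)(m+n).$$
*In particular, $\min\nu=(\frac12+o(1))mn$ as $m\to\infty$ and $n/m\to\infty$.*

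*(iii) For $k\in\{1,m\}$ and $m$ dividing $n$,*
$$(m-1)(n-1)\le\min(p+q)\le(m+1)n-1.$$

**Remark 4.1** *The restrictions at $k=1$ and $k=m$ in Theorem 3.2 are necessary. Take (4.17) with a single block of width $n$. It has no auxiliary variables, and the last paragraph of the proof of Proposition 4.2 shows that $d(y,\lambda)=0$ whenever $y\ne0$. By the construction in Proposition 4.3, $K_{(m)}$ then has a representation with $d(y,\lambda)=0$ whenever $\lambda\neq0$. Some hypothesis such as (2.6) is also necessary, since the trivial representation $C=K$ has $p=q=0$.*

## 5 Conclusion

Under the Jacobian uniqueness conditions, a problem over the spectral or nuclear norm cone has a nonsingular KKT Jacobian [22]. We have determined, up to a constant factor, how much of this is lost in the best affine reformulation of a Ky Fan norm cone over standard cones. Provided that multipliers exist, KKT sets of dimension proportional to $mn$ occur on an open set of problems, whatever the size of the reformulation. For the spectral and nuclear norms we found the asymptotically exact value of $\min\nu$ for wide matrices, and of $\min(p+q)$ when $m$ divides $n$.

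The exact constant in $\min\nu$ is not determined here for bounded $n/m$ or for $1<k<m$. The results do not cover reformulations with nonlinear constraint maps in $(y,w)$ or with a modified objective.
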